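# Max-Min Allocation with Identical Non-monotone Submodular Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman determined the optimal approximation ratio for the total utility of $k$ players who share a non-negative submodular utility function. We determine the optimal ratio for the utility of the *worst-off* player, and show that it is $1/2$ for every $k$. Specifically, given a non-negative submodular function $f$ and an integer $k$, we find in randomized polynomial time $k$ disjoint sets whose smallest value is at least $1/2-\varepsilon$ times the best possible. When $f$ is symmetric and $k\ge2$, the sets can be taken to partition the ground set. A better ratio requires exponentially many value queries for every $k$, even for symmetric functions. To our knowledge, no constant ratio was known for non-monotone or symmetric utilities when $k$ is part of the input, and the best published ratio for monotone utilities was $0.4$.

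**Keywords:** Non-monotone submodular functions, symmetric submodular functions, max-min allocation

## 1 Introduction

Cut functions of hypergraphs and mutual information are basic examples of submodular functions that are not monotone. Both are *symmetric*, meaning that $f(S)=f(\mathcal N\setminus S)$ for every subset $S$ of the ground set $\mathcal N$. In his study of such functions, Feldman [10] considered Submodular Welfare with $k$ players having identical non-negative submodular utilities. He proved that a uniformly random assignment has approximation ratio
$$\alpha_k=1-(1-1/k)^{k-1},$$
and that this ratio is optimal.

That guarantee concerns the average player, and a random assignment may leave many players with nothing of value. We ask what can be guaranteed to *every* player. Given a non-negative submodular function $f\colon2^{\mathcal N}\to\mathbb R^+$, let
$$\mathtt{opt}=\max\Big\{\min_{1\le i\le k}f(S_i)\;:\;S_1,\dots,S_k\subseteq\mathcal N\text{ are pairwise disjoint}\Big\}.$$
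For $k=1$ this is unconstrained submodular maximization, whose optimal ratio is $1/2$ [7, 9]. For general $k$ the problem has been studied for monotone utilities, and the best published ratio is Boehmer's $0.4$ [4]. Our main result extends the ratio $1/2$ from one player to any number of players, without monotonicity.

**Theorem 1.1.** *For every constant $\varepsilon>0$ there is a randomized polynomial time algorithm that, given $k$ and a non-negative submodular function $f$, finds with high probability disjoint sets $S_1,\dots,S_k$ such that $f(S_i)\ge(1/2-\varepsilon)\cdot\mathtt{opt}$ for every $i$. If $f$ is monotone, or $f$ is symmetric and $k\ge2$, then the sets can be taken to partition $\mathcal N$.*

For a general non-monotone function, both the algorithm and the optimum may leave elements unassigned. The next theorem shows that the ratio cannot be improved for any number of players. It is a simple consequence of the hardness result of Feige et al. [9], and its proof appears in Appendix A.

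**Theorem 1.2.** *For every fixed $k\ge1$ and $\varepsilon>0$, a $(1/2+\varepsilon)$-approximation requires exponentially many value queries, even when $f$ is symmetric.*

In particular, the two theorems settle the approximability of max-min $k$-partition of a symmetric submodular function.

### 1.1 Our Techniques

We use one algorithm when $k$ is bounded and another when it is large.

- **Few players.** As in [8], we guess the few significant elements of every optimal set, which we call its *core*. Different cores make the players non-identical, and general methods for non-monotone objectives then fall short of $1/2$. We combine two guarantees. A player with a valuable core keeps it, and reaches $1/2$ with less than her share of the other elements. A group of $m$ players with poor cores abandons them and pools its elements, which yields the ratio $\alpha_m$. We show that, whatever the core values are, the players can be split between these two options without overusing any element. The pooling argument also gives a short derivation of the ratio $\alpha_k$, for which [10] notes the lack of an intuitive explanation.

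- **Many players.** Here guessing is impossible, so we put prices on the elements and look for a cheap set of value about $1/2$. The locally greedy algorithm [13] achieves this value by selecting one element for each element of an optimal set. We observe that its last selection can pay for *two* optimal elements, which saves a constant fraction of the price. Hence, one can fractionally serve $(1+\Omega(1))k$ players. A randomized form of the greedy algorithm makes the fractional solution spread out enough for hypergraph matching techniques, and the surplus players absorb the rounding loss.

### 1.2 Related Work

For identical monotone utilities, Krause et al. [18] gave the first constant ratio for the max-min objective. It was improved to $1/3$ [15], to $10/27$ [3] and to $0.4$ [4], and exceeding $1-1/e$ is NP-hard [17]. Chekuri et al. [8] obtained $1-1/e-\varepsilon$ for a constant number of monotone players.

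For one non-monotone objective under a matroid constraint, Feldman and Kuhnle [11] ruled out ratios above $8/17$. Aggarwal and Lu [2] and Aggarwal and Du [1] obtained the ratios $4/9$ and $2\sqrt3-3$ for down-closed constraints. We borrow from this line of work the use of guarantees that hold up to a linear error term. Lemma 3.2 is such a guarantee. It is based on the unbalanced form of the double greedy analysis [5, 7], and its case $\mu=1$ has the coefficient $4/9$ of [2]. Lemma 3.3 adapts the analysis of measured continuous greedy [12]. Lemma 4.4 is a form of the Frankl–Rödl–Pippenger theorem, close to the versions of Kahn [16] and Spencer [20].

## 2 Preliminaries

Let $n=|\mathcal N|$, $f(u\mid S)=f(S\cup\{u\})-f(S)$ and $a_+=\max\{a,0\}$. We write $\mathbf 1_S$ for the characteristic vector of $S$ and $\vee$ for the coordinate-wise maximum. The random set $\mathcal R(x)$ contains each element $u$ independently with probability $x_u$. The multilinear extension of $f$ is $F(x)=\mathbb E[f(\mathcal R(x))]$, and $H$ is defined from a function $h$ in the same way. Throughout, $\varepsilon\le1/100$ is a positive constant.

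**Lemma 2.1** (Lemma 2.2 of [6])**.** *If $h$ is non-negative and submodular, and a random set $R$ contains each element with probability at most $\delta$ (not necessarily independently), then $\mathbb E[h(R)]\ge(1-\delta)h(\varnothing)$.*

**Corollary 2.2.** *For such a set $R$, if $f(O)\ge v>0$, then $\mathbb E[(v-f(O\cup R))_+]\le\delta v$.*

*Proof.* The function $h(S)=\min_{T\subseteq S}f(O\cup T)$ is non-negative and at most $h(\varnothing)=f(O)$. It is submodular, as one sees by taking the union and intersection of two minimizers. Apply Lemma 2.1 to the inequality $(v-f(O\cup R))_+\le v\cdot(1-h(R)/f(O))$. ∎

**Reduction 1.** *To prove Theorem 1.1, we may assume that $f(\varnothing)<1/2$, that $f(\{u\})<1/2$ for every $u$, and that there are disjoint sets $O_1,\dots,O_k$ of value at least $1$. It then suffices to find, with probability at least $1/2$, $k$ disjoint sets of value at least $1/2-5\varepsilon$.*

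*Proof.* Let $v$ be the larger of $f(\varnothing)$ and the $k$-th largest singleton value (zero if $n<k$). By subadditivity, $v\le\mathtt{opt}\le nv$. We may therefore guess $\mathtt{opt}$ up to a factor of $1+\varepsilon$ and rescale $f$. Here and below, guessing means trying all options within the time bound of the correct one, and keeping the best output.

If $f(\varnothing)\ge1/2$, then empty sets suffice. If $f(\{u\})\ge1/2$, then we give $u$ to a player and delete both, which affects at most one set $O_j$. Repetition amplifies the success probability, and $\varepsilon$ can be rescaled.

It remains to assign the leftover elements of the original instance. This is trivial for monotone $f$. If $f$ is symmetric and $u$ is unassigned, then
$$f(u\mid S_1)\ge f(u\mid\mathcal N\setminus(S_2\cup\{u\}))=-f(u\mid S_2).$$
Thus, one of the first two players can take $u$ at no loss. ∎

We assume Reduction 1 throughout Sections 2–4. It implies that $n\ge k$, that all marginals are below $1/2$, and that all values lie in $[0,n]$. As is customary, we describe the algorithms with exact access to multilinear extensions. Sampling provides any inverse polynomial additive accuracy, and our inequalities accumulate only polynomially many such errors.

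For $0<\tau\le1/2$, a *$\tau$-configuration* is a pair $(L,x)$ with $L\subseteq\mathcal N$ and $x\in[0,1]^{\mathcal N}$, such that every $u$ in the support of $x$ satisfies $u\notin L$ and $f(u\mid L)\le\tau$. Its *value* is $F(\mathbf 1_L+x)$. Negative marginals may be large, so $f(L\cup\mathcal R(x))$ need not be concentrated. The following lemma overcomes this by discarding elements.

**Lemma 2.3.** *Given a $\tau$-configuration $(L,x)$ and a subset $R$ of the support of $x$, one can efficiently find $T\subseteq R$ and non-negative weights $(a_u)_{u\in T}$ of sum at most $1$ such that:*

*(a) $f(L\cup T')\ge f(L\cup T)-\sum_{u\in T\setminus T'}a_u$ for every $T'\subseteq T$.*

*(b) If $R=\mathcal R(x)$ and the configuration has value at least $\beta$, where $\beta\le1/2$, then $f(L\cup T)\ge\beta-\varepsilon$ with probability at least $1-\tau/\varepsilon^2$.*

*Proof.* Start with $T=\varnothing$ and $y=\mathbf 1_L+x$. Scan the support of $x$, stopping early if $f(L\cup T)\ge1/2$. Upon reaching $u$, let $d_u=(\partial_uF(y))_+$. If $d_u>0$ and $u\in R$, then set $a_u=f(u\mid L\cup T)$, add $u$ to $T$ and set $y_u=1$. Otherwise, set $y_u=0$.

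By submodularity, $d_u\le\tau$ always, and $d_u\le a_u\le\tau$ for $u\in T$. The weights sum to $f(L\cup T)-f(L)\le1/2+\tau\le1$. Submodularity also gives $f(L\cup T')\ge f(L)+\sum_{u\in T'}a_u$, which is (a).

The step for $u$ changes $F(y)$ by at least $d_u\cdot(\mathbf 1[u\in R]-x_u)$. These terms are martingale differences, and their sum has variance at most
$$\tau\cdot\mathbb E\Big[\sum_ux_ud_u\Big]=\tau\cdot\mathbb E\Big[\sum_{u\in T}d_u\Big]\le\tau.$$
Unless the scan stops early, it ends with $F(y)=f(L\cup T)$. Hence, (b) follows from Chebyshev's inequality. ∎

## 3 A Constant Number of Players

This section proves the first half of Theorem 1.1.

**Theorem 3.1.** *For every constant $k$, a polynomial time algorithm finds, with probability at least $1/2$, $k$ disjoint sets of value at least $1/2-4\varepsilon$.*

### 3.1 Two Guarantees

In the next two lemmata, $h\colon2^{\mathcal N}\to[0,n]$ is submodular, and $z\in[0,1]^{\mathcal N}$ should be viewed as an estimate of an unknown set $Z$. Each lemma turns $z$ into a point $x$, and supplies a vector $g$ that indicates how to correct $z$ if $x$ is poor. The vector $g$ does not depend on $Z$.

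**Lemma 3.2.** *Let $\mu>0$ and $x_u=z_u/(\mu+z_u)$. One can compute $g\in[-n,n]^{\mathcal N}$ such that, for every set $Z$,*
$$H(x)\ge\frac{h(Z)+\mu\, h(\varnothing)}{1+\mu+1/(4\mu)}-g\cdot(\mathbf 1_Z-z).$$

*Proof.* Number the elements so that $\lambda_i=z_i(1-z_i)/\mu$ is non-decreasing. Let $a^i$, $b^i$ and $o^i$ agree with $x$ on the first $i$ coordinates, and with $\mathbf 1_\varnothing$, $\mathbf 1_{\mathcal N}$ and $\mathbf 1_Z$, respectively, on the others. Put $A_i=\partial_iH(a^{i-1})$, $B_i=\partial_iH(b^{i-1})$ and $g'_i=(1-x_i)A_i+x_iB_i$.

By submodularity, $B_i\le\partial_iH(o^{i-1})\le A_i$. Thus, $H(o^{i-1})-H(o^i)$ is at most $(1-x_i)A_i$ if $i\in Z$, and at most $-x_iB_i$ otherwise. In both cases,
$$H(o^{i-1})-H(o^i)\le z_i(1-x_i)A_i-(1-z_i)x_iB_i+g'_i\cdot(\mathbf 1[i\in Z]-z_i).$$
Since $z_i(1-x_i)=\mu x_i$ and $(1-z_i)x_i=\lambda_i(1-x_i)$, the first two terms on the right add up to
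$$\mu[H(a^i)-H(a^{i-1})]+\lambda_i[H(b^i)-H(b^{i-1})].$$
Summation by parts and the non-negativity of $H$ give $\sum_i\lambda_i[H(b^i)-H(b^{i-1})]\le\lambda_nH(x)\le H(x)/(4\mu)$. Summing over $i$, we get
$$h(Z)-H(x)\le\mu[H(x)-h(\varnothing)]+H(x)/(4\mu)+g'\cdot(\mathbf 1_Z-z).$$
The lemma follows with $g=g'/(1+\mu+1/(4\mu))$. ∎

**Lemma 3.3.** *Let $m\ge2$ and $x_u=1-(1-1/m)^{z_u}$. One can compute $g\in[-n,n]^{\mathcal N}$ such that, for all disjoint sets $Z_1,\dots,Z_m$ with union $Z$,*
$$H(x)\ge\frac{\alpha_m}{m}\sum_{j=1}^mh(Z_j)-g\cdot(\mathbf 1_Z-z).$$

*Proof.* Let $V=\sum_jh(Z_j)$, $y_u(t)=1-e^{-tz_u}$ and $w_u(t)=H(y(t)\vee\mathbf 1_u)-H(y(t))$. Then $\frac{d}{dt}H(y(t))=w(t)\cdot z$. By submodularity and Lemma 2.1,
$$w(t)\cdot\mathbf 1_Z\ge\sum_{j=1}^m[H(y(t)\vee\mathbf 1_{Z_j})-H(y(t))]\ge e^{-t}V-mH(y(t)).$$
Therefore,
$$\tfrac{d}{dt}H(y(t))+mH(y(t))\ge e^{-t}V-w(t)\cdot(\mathbf 1_Z-z).$$
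Let $\sigma=-\ln(1-1/m)$, so that $x=y(\sigma)$. Multiply the last inequality by $e^{m(t-\sigma)}$ and integrate over $[0,\sigma]$. The coefficient of $V$ becomes $(e^{-\sigma}-e^{-m\sigma})/(m-1)=\alpha_m/m$. Since $h(\varnothing)\ge0$, the lemma holds with $g=\int_0^\sigma e^{m(t-\sigma)}w(t)\,dt$, which a Riemann sum approximates to the accuracy we need. ∎

Taking $Z=\mathcal N$ and $z=\mathbf 1_{\mathcal N}$ in Lemma 3.3 recovers Feldman's guarantee for the random assignment.

### 3.2 Choosing Between the Guarantees

For $0\le b<1/2$, define
$$\mu(b)=\frac1{2(1-\sqrt{2b})}.$$
This function is increasing, $\mu(0)=1/2$ and $\mu(0.18)=5/4$. Since $\mu(b)(1-2b)=(1+\sqrt{2b})/2$ and $1/(4\mu(b))=(1-\sqrt{2b})/2$,
$$\frac{1+\mu(b)\,b}{1+\mu(b)+1/(4\mu(b))}=\frac12.\tag{1}$$
Thus, Lemma 3.2 with $\mu=\mu(b)$ is just enough for a player who starts with a core of value $b$. To bound her consumption, let $\psi_\theta(b)=\big(1-\sqrt{\theta\mu(b)}\big)_+^2$ for $\theta>0$. Maximizing the difference between $\xi/(\mu(b)+\xi)$ and $\theta\xi$ shows that
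$$\frac{\xi}{\mu(b)+\xi}\le\theta\xi+\psi_\theta(b)\qquad\forall\,\xi\ge0.\tag{2}$$

**Lemma 3.4.** *For all $0\le b_1\le\dots\le b_k<1/2$, at least one of the following holds.*

*(I) There is $\theta>0$ such that $\theta+\sum_i\psi_\theta(b_i)\le1$.*

*(II) There is $3\le m\le k$ such that $\alpha_m\cdot\big(1-\frac1m\sum_{i\le m}b_i\big)\ge1/2$, and $b_i\ge0.18$ for every $i>m$.*

*Proof.* Note that $\psi_\theta$ is non-increasing. If $k\le2$, then (I) holds with $\theta=1/2$ because $\psi_{1/2}(0)=1/4$. Assume $k\ge3$.

*Case 1: $b_3\ge0.18$.* If $b_1+b_2+b_3\le0.3$, then (II) holds with $m=3$ because $\alpha_3=5/9$. Otherwise $b_2>(0.3-b_3)/2$, and we choose $\theta$ from the following table.

| Range of $b_3$ | $b_2\ge$ | $\theta$ | $\psi_\theta(b_1)\le$ | $\psi_\theta(b_2)\le$ |
|---|---|---|---|---|
| $[9/32,\,1/2)$ | $0$ | $0.5$ | $0.25$ | $0.25$ |
| $[0.245,\,9/32)$ | $0.009$ | $0.6$ | $0.205$ | $0.170$ |
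| $[0.2,\,0.245)$ | $0.027$ | $0.74$ | $0.154$ | $0.094$ |
| $[0.18,\,0.2)$ | $0.05$ | $0.8$ | $0.136$ | $0.056$ |

In every row $\theta\mu(b_3)\ge1$, so $\psi_\theta(b_i)=0$ for $i\ge3$. The last three entries of every row sum to at most $1$, which gives (I).

*Case 2: $b_3<0.18$.* Let $m\ge3$ be the number of indices with $b_i<0.18$, and let $\Delta=\sum_{i\le m}(0.18-b_i)$.

If $\Delta\ge0.24$, then (II) follows from $\alpha_m(0.82+0.24/m)\ge1/2$. As $\alpha_m$ is increasing, this inequality needs only four checks:

- For $m=3$, $0.9\,\alpha_3=1/2$.
- For $m=4$, $0.88\,\alpha_4>0.508$.
- For $5\le m\le8$, $0.85\,\alpha_5>0.501$.
- For $m\ge9$, $0.82\,\alpha_9>0.5004$.

If $\Delta<0.24$, then (I) holds with $\theta=0.8$, provided that $\psi_{0.8}(b)\le\frac56(0.18-b)$ for all $b<0.18$. To verify this, let $c=\sqrt{0.4}$ and $y=(1-\sqrt{2b})^{1/2}\in(c,1]$. Then
$$\psi_{0.8}(b)=\Big(1-\frac cy\Big)^2\le\frac{(1-c)(y-c)}y\qquad\text{and}\qquad0.18-b=\frac{(y^2-c^2)(1.6-y^2)}2.$$
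It is therefore enough that $y(y+c)(1.6-y^2)\ge2.4(1-c)$. The right side is below $0.89$. The left side is log-concave on $[c,1]$, and is at least $0.96$ at both endpoints. ∎

Set $m=0$ if (I) holds, and take $m$ from (II) otherwise. We call players $1,\dots,m$ *pooled* and the others *solitary*. Define
$$(\phi_i(\xi),\,c_i)=\begin{cases}\big(1-(1-1/m)^{\xi},\ 1/m\big)&\text{if $i$ is pooled},\\ \big(\xi/(\mu(b_i)+\xi),\ 1\big)&\text{if $i$ is solitary}.\end{cases}$$

**Corollary 3.5.** *If $\xi_1,\dots,\xi_k\in[0,1]$ and $\sum_ic_i\xi_i\le1$, then $\sum_i\phi_i(\xi_i)\le1$.*

*Proof.* Under (I), sum Inequality (2) over the players. Under (II), a solitary player has $\phi_i(\xi)\le0.8\xi$. For a pooled player, $\phi_i$ is concave, $\phi_i(1)=1/m$, and
$$m\phi_i'(1)=(m-1)\ln\frac m{m-1}\ge2\ln1.5>0.8.$$
Hence, $\phi_i(\xi)\le(0.2+0.8\xi)/m$ on $[0,1]$. The total is at most $0.2+0.8\sum_ic_i\xi_i\le1$. ∎

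### 3.3 The Algorithm

A *$\tau$-core* of a set $O$ is built from $\varnothing$ by repeatedly adding an element of $O$ whose marginal exceeds $\tau$. The construction stops when no such element exists or the value reaches $1/2$. For $\tau\le1/2$, a $\tau$-core has at most $1/\tau$ elements.

Let $\tau=\varepsilon^2/(4k)$, $r=\lceil k+k/\varepsilon\rceil$ and $\tau_0=\varepsilon\tau/r$, and let $L_j$ be a $\tau_0$-core of $O_j$. We guess these cores. Whenever $f(L_j)\ge1/2$, we give $L_j$ to a player and delete both. We may thus assume that the values $b_j=f(L_j)$ obey $b_1\le\dots\le b_k<1/2$, and classify the players as above.

A pooled player abandons her core. To apply Lemma 2.3 she needs a replacement that makes the marginals small, and the replacement must not damage any of the optimal sets.

**Lemma 3.6.** *There are sets $C_1,\dots,C_k$ of size at most $1/\tau$ and sets $Z_j\subseteq O_j$ such that all the sets $L_j,C_j,Z_j$ are pairwise disjoint and, for all $i$ and $j$:*

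*(a) $f(L_j\cup Z_j)\ge1-\varepsilon$ and $f(C_i\cup Z_j)\ge1-2\varepsilon-b_j$.*

*(b) Either $f(C_i)\ge1/2$, or $f(u\mid C_i)\le\tau$ for every $u\in Z_1\cup\dots\cup Z_k$.*

*Proof.* Starting with $\bigcup_j(O_j\setminus L_j)$, remove a $\tau$-core of the remaining set $r$ times. Let $D$ be the union of the removed sets, and let $Z_j=O_j\setminus(L_j\cup D)$. Every removed set satisfies (b).

The removed sets are disjoint and $f$ is non-negative. By submodularity, for each $j$ fewer than $1/\varepsilon$ removed sets $C$ can obey $f(C\cup O_j)<(1-\varepsilon)f(O_j)$. Hence, we can choose $C_1,\dots,C_k$ among them so that $f(C_i\cup O_j)\ge1-\varepsilon$ for all $i$ and $j$.

Every $S\supseteq L_j$ obeys $f(S\cup Z_j)\ge f(S\cup O_j)-|D|\tau_0\ge f(S\cup O_j)-\varepsilon$. Taking $S=L_j$ gives the first part of (a). Taking $S=L_j\cup C_i$ gives the second, since $f(C_i\cup Z_j)\ge f(L_j\cup C_i\cup Z_j)-f(L_j)$. ∎

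We guess the sets $C_i$ as well. The *base* $B_i$ of player $i$ is $C_i$ if she is pooled, and $L_i$ if she is solitary. She is *active* if $f(B_i)<1/2$. Let $\mathcal N_i$ consist of the elements $u$ outside all bases for which $f(u\mid B_i)\le\tau$, and let $h_i(S)=f(B_i\cup(S\cap\mathcal N_i))$. Let $\mathcal P$ be the polytope of tuples $(z^1,\dots,z^k)$ of vectors in $[0,1]^{\mathcal N}$ obeying $\sum_ic_iz^i\le\mathbf 1_{\mathcal N}$. We apply $\phi_i$ to vectors coordinate-wise.

> **Algorithm 1: Few Players**
> 1. Start with $z^1=\dots=z^k=\mathbf 1_\varnothing$.
> 2. While an active player $i$ has $H_i(\phi_i(z^i))<1/2-3\varepsilon$:
>    - Compute $g$ for $h_i$ and $z^i$, using Lemma 3.3 if $i$ is pooled, and Lemma 3.2 with $\mu=\mu(b_i)$ otherwise.
>    - Add $\varepsilon n^{-3}g$ to $z^i$, and replace the tuple by its Euclidean projection onto $\mathcal P$.
> 3. Independently for every $u$, put $u$ into at most one of $R_1,\dots,R_k$, choosing $R_i$ with probability $\phi_i(z^i_u)$.
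> 4. Give every player her base. Give an active player also the set $T$ that Lemma 2.3 extracts from $R_i\cap\mathcal N_i$.

*Proof of Theorem 3.1.* Define $\hat z^i=\mathbf 1_{Z_1\cup\dots\cup Z_m}$ for pooled players and $\hat z^i=\mathbf 1_{Z_i}$ for solitary ones. Then $\hat z\in\mathcal P$, and $\hat z^i$ is supported on $\mathcal N_i$ whenever $i$ is active. For an active player we have
$$H_i(\phi_i(z^i))\ge1/2-2\varepsilon-g\cdot(\hat z^i-z^i).$$
If she is solitary, this follows from Lemmata 3.2 and 3.6 and Equality (1). If she is pooled, it follows from Lemmata 3.3 and 3.6 and (II).

Consequently, $g\cdot(\hat z^i-z^i)\ge\varepsilon$ in every iteration. We also have $\|g\|^2\le n^3$, and projection does not increase the distance to $\hat z$. Thus, each iteration decreases $\|z-\hat z\|^2$ by at least $\varepsilon^2n^{-3}$, and the loop ends within $kn^4/\varepsilon^2$ iterations.

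Step 3 is possible by Corollary 3.5. For an active player, $B_i$ and the restriction of $\phi_i(z^i)$ to $\mathcal N_i$ form a $\tau$-configuration of value at least $1/2-3\varepsilon$. By Lemma 2.3, all players get at least $1/2-4\varepsilon$ with probability at least $1-k\tau/\varepsilon^2\ge3/4$. ∎

## 4 Many Players

The following theorem, together with Theorem 3.1 and Reduction 1, completes the proof of Theorem 1.1.

**Theorem 4.1.** *There are a constant $k_0=k_0(\varepsilon)$ and a polynomial time algorithm that, whenever $k\ge k_0$, finds with probability at least $1/2$ a collection of $k$ disjoint sets of value at least $1/2-5\varepsilon$.*

In this section,
$$\eta=\varepsilon^3,\qquad\zeta=\eta\varepsilon/100,\qquad\tau=\zeta\varepsilon^2,\qquad\delta=c/k,$$
where $c$ depends only on $\varepsilon$ and is fixed below. The notation $o(1)$ refers to $k\to\infty$ with $\varepsilon$ fixed, uniformly over all instances.

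### 4.1 Finding a Cheap Configuration

**Lemma 4.2.** *Given positive prices $p$ with $\sum_up_u=k$, one can sample in expected polynomial time a $\tau$-configuration $(L,x)$ whose vector $y=\mathbf 1_L+x$ obeys the following.*

*(a) Always, $F(y)\ge1/2-3\varepsilon$ and $p\cdot y\le1-\eta/2$.*

*(b) Always, $|L|\le4/\tau$ and $x_u\le\delta$ for every $u$.*

*(c) $\mathbb E[y_uy_v]\le c^3/k^2$ for all $u\ne v$.*

The proof uses Algorithm 2, which receives a budget $s>0$ and price caps $r_0,\dots,r_\ell$. An element is *fresh* until the algorithm examines it, and $w_u=F(y\vee\mathbf 1_u)-F(y)$ always refers to the current vector $y=\mathbf 1_L+x$.

> **Algorithm 2: Diluted Greedy$(s;r_0,\dots,r_\ell)$**
>
> Start with $L=\varnothing$ and $x=\mathbf 1_\varnothing$. Halt as soon as $F(y)\ge1/2$.
>
> *Stage $0$.* While $p\cdot y<s$ and some fresh $u$ has $p_u\le r_0$ and $w_u>0$, examine such an element maximizing $w_u/p_u$. If $f(u\mid L)\le\tau$, then set $x_u=\delta$. Otherwise, add $u$ to $L$ with probability $\delta$.
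>
> *Stage $i$, for $i=1,\dots,\ell$.* While some fresh $u$ has $p_u\le r_i$ and $w_u>0$, examine such an element maximizing $w_u$. With probability $\delta$, add $u$ to $L$ and end the stage.

The output is a $\tau$-configuration, and its price is at most $s+\sum_{i=0}^\ell r_i$.

*Proof of Lemma 4.2.* **Choosing the input.** By Markov's inequality, at least $\eta k/5$ of the sets $O_j$ have price at most $1+\eta/4$. We split each of these sets into *heads* and a *tail*. If its second largest price is at least $2\eta$, we are in Case A, and the heads are the elements of price above $\eta$. Otherwise, the only head is a most expensive element.

Round up the total price of the tail, and the price of each head, to positive multiples of $\eta^2/16$. Denote the results by $q_0$ and $q_1\ge\dots\ge q_h$, respectively. Since $h\le2/\eta$, we have $\sum_{i=0}^hq_i\le1+\eta/2$. We associate with the set the following input for Algorithm 2.

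| Case | $s$ | $r_0$ | $r_1,\dots,r_\ell$ |
|---|---|---|---|
| A | $q_0$ | $\eta$ | $q_3,\dots,q_h,q_1$ |
| B: one head and $q_0\ge3\eta/\varepsilon$ | $(1-\varepsilon)q_0$ | $2\eta$ | $q_1$ |
| C: one head and $q_0<3\eta/\varepsilon$ | $q_0/\varepsilon$ | $2\eta$ | none |

In all cases, the elements of the tail cost at most $r_0$ each, and $s+\sum_{i=0}^\ell r_i\le1-\eta/2$. Indeed, Case A omits $q_2\ge2\eta$, Case B saves $\varepsilon q_0\ge3\eta$, and in Case C the sum is at most $3\varepsilon+2\eta$.

Call $(q_0,\dots,q_h)$ the *type* of the set. The number $\nu$ of possible types depends only on $\varepsilon$. Set $c=20\nu/(\eta\varepsilon)$. Then some type is shared by a family $\{O_j\}_{j\in J}$ with $|J|\ge4/(\varepsilon\delta)$. We claim that, on the input of this type, Algorithm 2 reaches value $1/2-3\varepsilon$ with probability at least $1/2$.

**Two likely events.** In Cases A and B, let $O'_j=O_j$ and $v=1$. In Case C, let $O'_j$ be the tail and $v=1/2$. Since all marginals are below $1/2$, we have $f(O'_j)\ge v$ in every case. Let $y^-$ be the vector at the start of Stage $\ell$. If $\ell=0$ or that stage is not reached, let $y^-$ be the final vector.

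Let $W$ be the sum of $w_u$ over the examined elements, each taken at the time of its examination. Examining $u$ increases $F(y)$ by $\delta w_u$ in expectation, and $F(y)$ never exceeds $1$. Hence, $\mathbb E[W]\le1/\delta$, and $W\le\varepsilon|J|$ with probability at least $3/4$.

Over the randomness of the run, every element belongs to $\mathcal R(y^-)$ with probability at most $\delta$. By Corollary 2.2 and Jensen's inequality, $\mathbb E[(v-F(y^-\vee\mathbf 1_{O'_j}))_+]\le\delta$. Thus, with probability at least $1-\delta/\varepsilon\ge3/4$, the average of $F(y^-\vee\mathbf 1_{O'_j})$ over $j\in J$ is at least $v-\varepsilon$.

**The value.** Assume that both events occur and that the final vector has $F(y)<1/2$. Let $w^-_u$ be the value of $w_u$ at $y^-$, and let $U$ be the set of elements that are never examined. For $u\notin U$, submodularity bounds $w^-_u$ by the contribution of $u$ to $W$. Since the sets $O'_j$ are disjoint, submodularity gives
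$$v-2\varepsilon\le F(y^-)+\frac1{|J|}\sum_{j\in J}\ \sum_{u\in O'_j\cap U}w^-_u.\tag{3}$$

Let $g_i\ge0$ be the increase of $F(y)$ in Stage $i$, and consider $u\in U$.

- If $p_u\le r_i$ for some $i\ge1$, then $w^-_u\le g_i$. Indeed, Stage $i$ either took an element whose marginal was at least that of $u$, or ran out of positive marginals.
- If $p_u\le r_0$, then $w^-_u\le p_ug_0/s$. Indeed, if $w^-_u>0$, then Stage $0$ spent at least $s$, always gaining at least $w^-_u/p_u$ per unit of price.

We plug these bounds into (3). In Case A, the last stage bounds both of the two most expensive heads, so
$$1-2\varepsilon\le F(y^-)+\sum_{i=0}^{\ell-1}g_i+2g_\ell\le2F(y^-)+2g_\ell=2F(y).$$
In Case B,
$$1-2\varepsilon\le F(y^-)+\frac{g_0}{1-\varepsilon}+g_1\le2F(y)+\varepsilon.$$
In Case C, $1/2-2\varepsilon\le F(y)+\varepsilon g_0$. In all three cases $F(y)\ge1/2-3\varepsilon$, which proves the claim.

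**The sampler.** Run Algorithm 2 on a uniformly random type, and repeat until (a) holds. Each attempt succeeds with probability at least $1/(2\nu)\ge1/c$.

At the end of Stage $0$, Lemma 2.1 gives $\tau|L|\le f(L)\le F(y)/(1-\delta)\le2$. The later stages add at most $2/\eta$ elements, so (b) holds.

When an element $u$ is examined, $y_u$ has conditional expectation $\delta$, and it never changes afterwards. Splitting according to which of two elements $u\ne u'$ is examined first gives $\mathbb E[y_uy_{u'}]\le\delta^2$ for a single attempt. Conditioning on success increases this by a factor of at most $c$, which proves (c). ∎

We now combine many configurations into a fractional solution for $K=(1+\eta/4)k$ players. Let $\Lambda=n^6$.

**Corollary 4.3.** *With probability $1-o(1)$, one can find in polynomial time configurations $(L^t,x^t)$, $1\le t\le\Lambda$, of value at least $1/2-3\varepsilon$ that obey Lemma 4.2(b), and whose vectors satisfy*
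$$\frac K\Lambda\sum_ty^t_u\le1\quad\forall\,u\qquad\text{and}\qquad\frac K\Lambda\sum_ty^t_uy^t_v=o(1)\quad\forall\,u\ne v.$$

*Proof.* In round $t$, apply Lemma 4.2 with prices $p^t_u$ proportional to $\exp\big(\sqrt{(\ln n)/\Lambda}\cdot\sum_{t'<t}y^{t'}_u\big)$. The regret bound for exponential weights [14] states that, for every sequence of vectors $y^t\in[0,1]^{\mathcal N}$ and every $u$,
$$\sum_ty^t_u\le\sum_t\frac{p^t\cdot y^t}{k}+2\sqrt{\Lambda\ln n}.$$
Thus, the first sum in the corollary is at most $(1+\eta/4)(1-\eta/2)+o(1)\le1$. By Lemma 4.2(c), Azuma's inequality and a union bound, with probability $1-o(1)$ all pairs obey $\Lambda^{-1}\sum_ty^t_uy^t_v\le c^3/k^2+n^{-2}$. ∎

### 4.2 Rounding

The following lemma is proved in Appendix B.

**Lemma 4.4.** *Fix $d$ and $\zeta\in(0,1)$. Consider a hypergraph whose edges are non-empty, have size at most $d$ and have weights $\omega_e>0$. Assume that the edges containing any one vertex weigh at most $1$ in total, and that the edges containing any two vertices weigh at most $\kappa$. One can efficiently sample a matching $M$ such that every collection $E$ of at most three pairwise disjoint edges obeys*
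$$\Pr[E\subseteq M]=(1\pm o(1))\prod_{e\in E}(1-\zeta)\omega_e,$$
*where the error tends to $0$ with $\kappa$, uniformly over the hypergraph and $E$.*

*Proof of Theorem 4.1.* Take the configurations of Corollary 4.3. Call $u$ *popular* if $\frac K\Lambda|\{t:u\in L^t\}|>\zeta$, and let $\Pi$ be the set of popular elements. Since $|\Pi|\le4K/(\tau\zeta)$, we have $\mathbb E|\mathcal R(x^t)\cap\Pi|\le8c/(\tau\zeta)$. Hence, this intersection has more than $d'=8c/(\tau\zeta^2)$ elements with probability at most $\zeta$.

**The matching.** Create an edge $e=(t,B)$ for every $t$ and every $B\subseteq\Pi$ of size at most $d'$. Its vertices are the elements of $L^t\cup B$ and one private dummy vertex. Its weight is
$$\omega_e=\frac K\Lambda\cdot\Pr[\mathcal R(x^t)\cap\Pi=B],$$
and edges of weight zero are omitted. Let $x^e$ be the restriction of $x^t$ to $\mathcal N\setminus\Pi$.

There are polynomially many edges, their sizes are bounded by a constant, and their total weight lies between $(1-\zeta)K$ and $K$. By Corollary 4.3, Lemma 4.4 applies with $\kappa=o(1)$. The size of the resulting matching $M$ has expectation at least $(1-3\zeta)K$ and variance $o(K^2)$. Therefore, $|M|\ge(1-4\zeta)K$ with probability $1-o(1)$.

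**The remaining elements.** For $u\notin\Pi$, let $X_u=\sum_{e\in M}x^e_u$. Call $u$ *blocked* if $X_u>1$ or an edge of $M$ contains $u$. We claim that
$$x^e_u>0\quad\Longrightarrow\quad\Pr[u\text{ is blocked}\mid e\in M]\le2\zeta.\tag{4}$$
Condition on $e\in M$. Since $u$ is not in $e$ and is not popular, Lemma 4.4 shows that $M$ covers $u$ with probability at most $\zeta+o(1)$. Next, let $\chi=(1-\zeta)\sum_{e'}\omega_{e'}x^{e'}_u$, where $e'$ ranges over the edges disjoint from $e$. Corollary 4.3 gives $\chi\le1-\zeta$. By Lemma 4.4, $X_u-x^e_u$ has mean $\chi\pm o(1)$ and second moment at most $(1+o(1))(\chi^2+\delta\chi)$. Its variance is thus $o(1)$, and $X_u>1$ with probability $o(1)$. This proves (4).

Given $M$, distribute the elements $u\notin\Pi$ independently, so that every $e\in M$ receives $u$ with probability $x^e_u$. When $X_u\le1$, do this so that at most one edge receives $u$. For $e=(t,B)\in M$, let $R_e$ consist of $B$ and the elements that $e$ receives. Apply Lemma 2.3 to $(L^t,x^t)$ and $R_e$ to get a set $T_e$. Let $S_e$ be the union of $L^t$ with the elements of $T_e$ that are not blocked. By construction, the sets $S_e$ are pairwise disjoint.

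**The values.** If $f(S_e)<1/2-5\varepsilon$, then one of two failures has occurred.

- We have $f(L^t\cup T_e)<1/2-4\varepsilon$. Averaging over $B$ gives $R_e$ the distribution of $\mathcal R(x^t)$, apart from the omitted large sets $B$. By Lemmata 2.3(b) and 4.4, the expected number of such edges in $M$ is at most $(1+o(1))K\tau/\varepsilon^2=(1+o(1))\zeta K$.
- The blocked elements of $T_e$ have total weight above $\varepsilon$ under the weights of Lemma 2.3. Given $e\in M$, the set $R_e$ is independent of $M$, while $M$ determines which elements are blocked. By (4), the blocked weight has expectation at most $2\zeta$. Hence, this failure has conditional probability at most $2\zeta/\varepsilon$.

The expected number of failed edges is therefore at most $4\zeta K/\varepsilon$. By Markov's inequality, with probability at least $3/4-o(1)$ the number of sets of value at least $1/2-5\varepsilon$ is at least
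$$(1-4\zeta-16\zeta/\varepsilon)K\ge(1-\eta/5)(1+\eta/4)k\ge k.\qquad∎$$

## A Hardness for Every Number of Players

*Proof of Theorem 1.2.* Feige et al. [9] proved that a $(1/2+\varepsilon)$-approximation for $\max_Sh(S)$, where $h\colon2^{\mathcal N}\to\mathbb R^+$ is symmetric and submodular, requires $e^{\Omega(\varepsilon^2n)}$ value queries, even with randomization. For $k\le2$, take $f=h$. By symmetry, $\mathtt{opt}=\max_Sh(S)$.

For $k\ge3$, add a set $A$ of $k-1$ new elements. Let $\Gamma=h(\varnothing)+\sum_uh(\{u\})\ge\max_Sh(S)$, and define
$$f(S)=h(S\cap\mathcal N)+\Gamma\cdot\mathbf 1[\varnothing\ne S\cap A\ne A].$$
The second term is the cut function of a hyperedge, so $f$ is symmetric and submodular. Giving the elements of $A$ to distinct players, and a maximizer of $h$ to the remaining player, shows that $\mathtt{opt}\ge\max_Sh(S)$.

Among any $k$ disjoint sets, one avoids $A$, and $f$ agrees with $h$ on that set. Hence, a $(1/2+\varepsilon)$-approximation for our problem yields one for maximizing $h$. ∎

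## B Proof of Lemma 4.4

We analyze a random greedy matching, as in [20]. The correlations between vertices are controlled by iterating a hierarchy of differential equations over short time intervals, in the manner of [19].

*Proof of Lemma 4.4.* Let $\ell_u=\sum_{e\ni u}\omega_e$ and $q_u(t)=1-t\ell_u$. Time runs over $[0,1-\zeta]$, so $q_u(t)\ge\zeta$. Every edge $e$ arrives according to an independent Poisson process of rate
$$\lambda_e(t)=\omega_e\Big/\prod_{u\in e}q_u(t),$$
and joins $M$ if none of its vertices is covered yet. The expected number of arrivals is at most $\zeta^{-d}\sum_e\omega_e$, so the process can be simulated efficiently.

A *test* is a vertex set $A$ with a deadline $t_u\in[0,1]$ for each $u\in A$. For a given test, modify the process so that edges containing $u\in A$ are rejected after time $t_u$. Let $P_t(A)$ be the probability that no vertex of $A$ is covered by time $t$, and define
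$$Q_t(A)=P_t(A)\Big/\prod_{u\in A}q_u(\min\{t,t_u\}).$$
Then $Q_0(A)=1$ and $0\le Q_t(A)\le\zeta^{-|A|}$. We show that $Q_t(A)=1\pm o(1)$ for tests of bounded size.

Let $A_t=\{u\in A:t_u>t\}$. We have $\frac d{dt}P_t(A)=-\sum_e\lambda_e(t)P_t(A\cup e)$, where $e$ ranges over the edges that meet $A_t$ and avoid $A\setminus A_t$, and the vertices of $e\setminus A$ get the deadline $1$. With the same range for $e$, for almost every $t$,
$$\frac d{dt}Q_t(A)=\sum_{u\in A_t}\frac{\ell_u\,Q_t(A)}{q_u(t)}-\sum_e\frac{\omega_e\,Q_t(A\cup e)}{\prod_{u\in e\cap A}q_u(t)}.$$
If $|A|\le r$, then the edges containing two vertices of $A$ weigh at most $r^2\kappa$ in total. Therefore,
$$\frac d{dt}Q_t(A)=\sum_{u\in A_t}\frac1{q_u(t)}\sum_{e:\,e\cap A=\{u\}}\omega_e\,[Q_t(A)-Q_t(A\cup e)]+O_{r,d,\zeta}(\kappa).\tag{5}$$

Take the supremum of $|Q_{t'}(A)-1|$ over all hypergraphs obeying the assumptions, all tests of size at most $r$, and all $t'\le t$. Let $D_t(r)\le\zeta^{-r}$ be its limit as $\kappa\to0$, which exists by monotonicity. By (5) and dominated convergence, for $s\le t$,
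$$D_t(r)\le D_s(r)+\frac{2r}\zeta\int_s^tD_{t'}(r+d)\,dt'.$$
Suppose that $D_s(r)=0$ for every $r$, as is the case for $s=0$. Iterating the last inequality $j$ times gives
$$D_t(r)\le\frac{(2(t-s)/\zeta)^j}{j!}\cdot\prod_{i=0}^{j-1}(r+id)\cdot\zeta^{-r-jd}\le\zeta^{-r}\binom{r+j-1}{j}\Big(\frac{2d(t-s)}{\zeta^{d+1}}\Big)^j.$$
If $t-s\le\zeta^{d+1}/(4d)$, then the right side tends to $0$ as $j\to\infty$. This step length does not depend on $r$, so finitely many steps show that $D_{1-\zeta}(r)=0$ for every $r$.

Finally, let $e_1,\dots,e_j$ be disjoint edges, where $j\le3$. Each edge joins $M$ at most once. By the Mecke formula for Poisson processes, the probability that all of them join is
$$\int_{[0,1-\zeta]^j}\prod_i\lambda_{e_i}(t_i)\cdot\Pr[\text{extra arrivals of $e_1,\dots,e_j$ at times $t_1,\dots,t_j$ are all accepted}]\;dt_1\cdots dt_j.$$
The probability in the integrand equals $P_{1-\zeta}(A)$ for the test $A=\bigcup_ie_i$ in which the vertices of $e_i$ have the deadline $t_i$. Hence, the integrand is $Q_{1-\zeta}(A)\prod_i\omega_{e_i}=(1\pm o(1))\prod_i\omega_{e_i}$, and the lemma follows. ∎
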